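# ONE MARTINGALE IDENTITY SUFFICES: A SHORT PROOF OF THE SHARP INTERVENTION CERTIFICATE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Upper bounds on intervention losses limit how much an output can depend on forbidden factors. The paper *What Intervention Loss Certifies* shows that the exact limit is the value of a linear program. Its proof expands the output into exponentially many interactions and then reassigns their variances to single factors. We prove the full theorem without either step. The change in the output under an intervention is a sum of martingale differences, in which the increment of each refreshed factor appears twice. Pythagoras' theorem then writes each action energy as the corresponding linear-program constraint plus a sum of squares. Discarding the squares gives the certificate, and their vanishing for additive outputs gives sharpness. The variance cap and the attaining invertible shear follow from the same computation.

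## 1 INTRODUCTION

An intervention loss compares an encoder's output before and after some factors are resampled. Turning such losses into a bound on factor mixing appears to involve two difficulties. First, a nonlinear output can couple any subset of the $K$ factors. Second, the resampled sets overlap, so one dependency may be counted by several actions. Theorem 3 of Anonymous (2027), the central result of that paper, nevertheless identifies the worst case exactly. It is the value of a packing program with one variable per forbidden factor.

The upper bound requires dividing the off-factor variation into nonnegative shares, one per factor, so that the shares refreshed by an action total at most its energy. How little is needed to find these shares and verify the constraints?

The analysis-of-variance (ANOVA) decomposition gives the original answer. One constructs $2^K$ orthogonal components, determines how each action affects each component, and charges every forbidden component to one of its factors. Classical work suggests a second answer: show that energy is a submodular function of the refreshed set, and then imitate the chain-rule proof of Shearer's inequality.

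Our proof verifies the constraints directly from the definition of the loss. We take as shares the variances of the $K$ Doob increments of the output, and substitute those increments into the difference between the two measured outputs. The resulting terms are orthogonal, and the squared norms of some of them already add up to twice the required sum of shares. The only estimate needed is that the other squared norms are nonnegative.

Section 3 fixes notation. Section 4 states the theorem and the identity, and compares the proof with the alternatives. Appendix A contains the complete proofs.

## 2 Related work

The theorem, the additive extremizers, and the shear construction are due to Anonymous (2027). Their upper bound uses the decomposition of Hoeffding (1948) and Efron & Stein (1981). Madiman & Barron (2007, Lemma 2) use the same decomposition, also selecting an element of each interaction, to prove a variance inequality for overlapping sets.

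Allocating a total through successive increments is a classical idea (Edmonds, 1970; Shapley, 1971). It underlies the Llewellyn–Radhakrishnan proof of Shearer's inequality, presented in Galvin (2014, Section 2.8). Madiman & Tetali (2010, Corollary I and Remark 2) extend that proof to fractional covers and monotone submodular functions, and observe that choosing the best cover is a linear program. Caputo & Parisi (2021, Lemma 4.2) obtain block factorization of entropy for product measures from Shearer's inequality. We borrow the sequential allocation from this literature, but do not use its inequalities.

The closest argument is the martingale proof of the Efron–Stein–Steele inequality (Steele, 1986), associated with Rhee & Talagrand (1986) and given in Boucheron et al. (2013, Theorem 3.1). It uses the same increments as we do. It treats single-factor refreshes by rewriting each increment as a conditional expectation and applying Jensen's inequality. Another single-factor proof combines Chatterjee's resampling formula with Cauchy–Schwarz; see Maurer (2017, Section 2.4). Our contribution is to apply martingale orthogonality to the paired difference itself, revealing the old and fresh values at separate times. We have not seen this argument in earlier work, although so elementary an identity may have been noticed before.

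## 3 Refresh energies and the packing program

Let $C=(C_1,\dots,C_K)$ have law $Q=\bigotimes_i Q_i$, and let $\widetilde C$ be an independent copy. Each of finitely many actions $a$ has a mask $T_a\subseteq[K]$. The refreshed state $C^a$ equals $\widetilde C$ on $T_a$ and $C$ elsewhere, so it also has law $Q$.

Fix an output index $j$. Its forbidden and allowed factors are
$$
I=\bigcup_{a:\,j\notin T_a}T_a,\qquad D=[K]\setminus I .
$$
These are the sets $I_j$ and $D_j$ of the source paper, since $i\in D$ exactly when every mask containing $i$ contains $j$. In particular, $j\in D$. Let $\mathcal A$ be the set of all actions with $j\notin T_a$, or any tested subset of them. For $G\in L^2(Q)$ and $a\in\mathcal A$, define the residual and the action energy by
$$
\mathcal R(G)=\mathbb E\big(G(C)-\mathbb E[G(C)\mid C_D]\big)^2,
\qquad
e_a(G)=\tfrac12\,\mathbb E\big(G(C)-G(C^a)\big)^2. \tag{1}
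$$
For an encoder output $G=F_j$, these are the source paper's $\mathcal R_j^{\rm allow}$ and $e_{aj}$.

Fix finite bounds $u_a\ge0$, and call $G$ *compatible* if $e_a(G)\le u_a$ for all $a\in\mathcal A$. Write $x(S)=\sum_{i\in S}x_i$. A *packing* is a vector $x\in[0,\infty)^I$ with $x(T_a)\le u_a$ for all $a\in\mathcal A$. The certificate is
$$
\mathcal C(u)=\sup\{x(I):x\text{ is a packing}\}. \tag{2}
$$
If the tested masks cover $I$, the packings form a compact convex set containing zero, so their totals $x(I)$ fill $[0,\mathcal C(u)]$. This includes $I=\varnothing$, where the value is zero. If some factor of $I$ is uncovered, its coordinate is unconstrained and the totals fill $[0,\infty)$.

The certificate has an equivalent fractional-cover form. Linear-programming duality states that a feasible bounded program $\max\{b^\top x:x\ge0,\ Mx\le u\}$ has the same value as $\min\{u^\top y:y\ge0,\ M^\top y\ge b\}$ (Schrijver, 1986, Chapter 7). Hence, when $\mathcal C(u)$ is finite,
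$$
\mathcal C(u)=\min\Big\{\sum_{a\in\mathcal A}y_au_a:\ y\ge0,\ \sum_{a\in\mathcal A:\,i\in T_a}y_a\ge1\ \ (i\in I)\Big\}. \tag{3}
$$
As in the source paper, duality serves only to pass from (2) to (3).

## 4 From one identity to the optimal certificate

### 4.1 The theorem and the refresh identity

A factor law is *nondegenerate* if some event has probability strictly between zero and one.

**Theorem 1** (Optimal certificate; Anonymous, 2027, Theorem 3)**.** *Suppose every $Q_i$ is nondegenerate.*

1. *Every compatible $G$ satisfies $\mathcal R(G)\le\mathcal C(u)$. The supremum of $\mathcal R(G)$ over compatible $G$ equals $\mathcal C(u)$, and is attained when finite.*
2. *Let $0\le v<\infty$. Under the additional constraint $\operatorname{Var}_Q(G)\le v$, or the constraint $\operatorname{Var}_Q(G)=v$, the maximum is $\min\{v,\mathcal C(u)\}$.*
3. *If the factors are real with finite positive variances and $\mathcal C(u)<\infty$, then output $j$ of an invertible linear shear attains the maximum in part 1.*

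Number the factors so that those in $D$ come first. The Doob increments of $G$ and their variances are
$$
d_i(C)=\mathbb E[G(C)\mid C_1,\dots,C_i]-\mathbb E[G(C)\mid C_1,\dots,C_{i-1}],
\qquad x_i=\mathbb E\,d_i(C)^2. \tag{4}
$$

**Proposition 2** (Refresh identity)**.** *Every $G\in L^2(Q)$ satisfies $\operatorname{Var}_Q(G)=x([K])$, $\mathcal R(G)=x(I)$, and*
$$
e_a(G)=x(T_a)+\frac12\sum_{i\notin T_a}\mathbb E\big(d_i(C)-d_i(C^a)\big)^2. \tag{5}
$$

To see why, reveal the variables in the order $C_1,\widetilde C_1,C_2,\widetilde C_2,\dots$ and follow $G(C)-G(C^a)$. A refreshed factor contributes two martingale differences, $d_i(C)$ and $-d_i(C^a)$, each of variance $x_i$. Any other factor contributes the single difference $d_i(C)-d_i(C^a)$. Adding variances gives (5).

Both directions of the theorem can now be read from this identity. For a compatible output, $(x_i)_{i\in I}$ is a packing with total $\mathcal R(G)$. For an additive output, each $d_i$ depends on $c_i$ alone, so the squares vanish and every packing can be realized. Appendices A.1 and A.2 give the details.

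The triangle example of Anonymous (2027, Appendix D.4) shows what the squares measure. Take $K=j=4$, centered unit-variance factors, masks $\{1,2\},\{1,3\},\{2,3\}$, and
$$
G=C_1+C_2+C_3+\gamma(C_1C_2+C_1C_3+C_2C_3).
$$
The allowed factor contributes nothing. The other increments are $C_1$, $C_2(1+\gamma C_1)$, and $C_3(1+\gamma C_1+\gamma C_2)$, with variances $1$, $1+\gamma^2$, and $1+2\gamma^2$. The remainders in (5) are $2\gamma^2$, $\gamma^2$, and $0$, so every energy equals $2+3\gamma^2$. The cover with all weights $1/2$ gives the bound $3+\frac92\gamma^2$. It exceeds $\mathcal R(G)=3+3\gamma^2$ by exactly half the sum of the remainders.

### 4.2 What the argument removes

The difficulty in the theorem lies in the block constraint $x(T_a)\le e_a(G)$. We compare three other ways to reach it. The first is the source proof, and the other two are the shortest adaptations of classical arguments that we know. Write $P_T$ for averaging over the factors in $T$.

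**ANOVA.** This route constructs the $2^K$ components and proves their orthogonality. It then rewrites each energy through $P_{T_a}$, computes that operator on every component, and chooses representatives. Our $d_i$ is the sum of the components whose largest index is $i$, so our packing is one of those the source proof allows. Definition (4) produces it without constructing the components or regrouping them.

**Submodularity.** This route identifies $e_a(G)$ with $f(T_a)$, where $f(T)=\|G-P_TG\|_2^2$. It proves that $f$ is monotone and submodular, using commutation of the averages and Jensen's inequality. It then compares a chain rule on $I$ with a separate chain rule on each mask. Our proof needs neither the set function nor the comparison of two chains.

**The martingale proof of Efron–Stein.** Its Jensen step bounds one increment at a time, whereas a block constraint concerns their sum. One can repair this by introducing $H_a=G-P_{T_a}G$, proving $e_a(G)=\|H_a\|_2^2$, checking that $H_a$ and $G$ have the same increments at indices in $T_a$, and applying martingale orthogonality. Our proof uses only the last of these steps.

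The saving is largest against the first two routes and more modest against the third. All three begin by translating the measured loss into a statement about $P_{T_a}$. Proposition 2 avoids that translation, and one orthogonality argument computes the variance, the residual, and every energy.

## 5 Discussion and conclusion

The optimal certificate follows from Pythagoras' theorem applied to at most $2K$ terms per action. The proof covers arbitrary nondegenerate product laws, all square-integrable outputs, overlapping masks, and incomplete separation. It also gives the slack between each energy and its packing constraint explicitly. The certificate itself is unchanged, so the source paper's replay corrections and confidence bounds apply under their original assumptions.

## AI USE STATEMENT

This note was written by an AI system. Its proofs are given in full and have not been checked by a proof assistant.

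## REFERENCES

Anonymous. What intervention loss certifies: Sharp bounds for factor separation. Under review at ICLR, 2027.

Stéphane Boucheron, Gábor Lugosi, and Pascal Massart. *Concentration Inequalities: A Nonasymptotic Theory of Independence*. Oxford University Press, 2013.

Pietro Caputo and Daniel Parisi. Block factorization of the relative entropy via spatial mixing. *Communications in Mathematical Physics*, 388:793–818, 2021. arXiv:2004.10574.

Jack Edmonds. Submodular functions, matroids, and certain polyhedra. In *Combinatorial Structures and Their Applications*, pp. 69–87. Gordon and Breach, 1970.

Bradley Efron and Charles Stein. The jackknife estimate of variance. *The Annals of Statistics*, 9(3):586–596, 1981.

David Galvin. Three tutorial lectures on entropy and counting. arXiv:1406.7872, 2014.

Wassily Hoeffding. A class of statistics with asymptotically normal distribution. *The Annals of Mathematical Statistics*, 19(3):293–325, 1948.

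Mokshay Madiman and Andrew Barron. Generalized entropy power inequalities and monotonicity properties of information. *IEEE Transactions on Information Theory*, 53(7):2317–2329, 2007. arXiv:cs/0605047.

Mokshay Madiman and Prasad Tetali. Information inequalities for joint distributions, with interpretations and applications. *IEEE Transactions on Information Theory*, 56(6):2699–2713, 2010. arXiv:0901.0044.

Andreas Maurer. A Bernstein-type inequality for functions of bounded interaction. arXiv:1701.06191, 2017.

WanSoo T. Rhee and Michel Talagrand. Martingale inequalities and the jackknife estimate of variance. *Statistics & Probability Letters*, 4(1):5–6, 1986.

Alexander Schrijver. *Theory of Linear and Integer Programming*. Wiley, 1986.

Lloyd S. Shapley. Cores of convex games. *International Journal of Game Theory*, 1:11–26, 1971.

J. Michael Steele. An Efron–Stein inequality for nonsymmetric statistics. *The Annals of Statistics*, 14(2):753–758, 1986.

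## A COMPLETE PROOFS

### A.1 The refresh identity

*Proof of Proposition 2.* By (4) and independence, $d_i\in L^2(Q)$ depends only on $c_1,\dots,c_i$ and integrates to zero in $c_i$. Since $D$ comes first and both $C$ and $C^a$ have law $Q$, telescoping gives, almost surely,
$$
\begin{aligned}
G(C)-\mathbb E\,G(C)&=\sum_{i\in[K]}d_i(C),\\
G(C)-\mathbb E[G(C)\mid C_D]&=\sum_{i\in I}d_i(C),\\
G(C)-G(C^a)&=\sum_{i\in T_a}d_i(C)-\sum_{i\in T_a}d_i(C^a)+\sum_{i\notin T_a}\big[d_i(C)-d_i(C^a)\big].
\end{aligned}
$$

Order the independent variables as $C_1,\widetilde C_1,\dots,C_K,\widetilde C_K$. Assign to each summand the variable in the $i$th argument of $d_i$. This is $\widetilde C_i$ for the terms $d_i(C^a)$ with $i\in T_a$, and $C_i$ for all other terms, each bracket counting as one term.

Each summand integrates to zero in its assigned variable and involves no later variable. Within a line, distinct summands have distinct assigned variables. The product of two such summands therefore has mean zero, as one sees by first integrating the later of their two variables.

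Thus the summands in each line are orthogonal. Take second moments and use $\mathbb E\,d_i(C^a)^2=\mathbb E\,d_i(C)^2=x_i$. The three lines give the three identities. ∎

### A.2 Optimality, the variance cap, and the shear

*Proof of Theorem 1.* If $G$ is compatible, (5) gives $x(T_a)\le e_a(G)\le u_a$. Hence $(x_i)_{i\in I}$ is a packing, and
$$
\mathcal R(G)=x(I)\le x([K])=\operatorname{Var}_Q(G).
$$

Conversely, nondegeneracy provides centered unit-variance functions $g_i\in L^2(Q_i)$, for instance standardized indicators. Given a packing $t$ and any number $t_j\ge0$, put
$$
G(c)=\sqrt{t_j}\,g_j(c_j)+\sum_{i\in I}\sqrt{t_i}\,g_i(c_i). \tag{6}
$$
Its increments are the displayed summands, with all others zero. Each $d_i$ depends on $c_i$ alone, so the squares in (5) vanish. Therefore $e_a(G)=t(T_a)\le u_a$, $\mathcal R(G)=t(I)$, and $\operatorname{Var}_Q(G)=t(I)+t_j$.

The pairs $(\mathcal R(G),\operatorname{Var}_Q(G))$ attained by compatible outputs are thus exactly the pairs $(r,s)$ in which $r$ is the total of a packing and $r\le s<\infty$. These totals are all finite $r$ with $0\le r\le\mathcal C(u)$. This proves parts 1 and 2.

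For part 3, take an optimal packing $t$ and write $\sigma_i^2=\operatorname{Var}(C_i)$. In (6), choose $g_i(c_i)=(c_i-\mathbb EC_i)/\sigma_i$ and $t_j=\sigma_j^2$. Up to an additive constant, which affects neither quantity in (1), the result is
$$
F_j(c)=c_j+\sum_{i\in I}\frac{\sqrt{t_i}}{\sigma_i}\,c_i .
$$
Set $F_k(c)=c_k$ for $k\ne j$. Since $j\notin I$, the map $F$ is a linear shear, inverted by subtracting the same sum. ∎
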